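\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist{nosep}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\transp}{\mathsf T}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Fnorm}[1]{\lVert#1\rVert_F}
\newcommand{\size}{\langle K\rangle}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cnt}{cnt}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\lcm}{lcm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newenvironment{cpf}
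{\begin{trivlist}\item[]{\em Proof of claim. }}
{\hfill$\diamond$\end{trivlist}}

\begin{document}

\title{Sparse PCA on diagonal plus fixed-rank matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse PCA with $d$ components on a common support is solvable in polynomial time, for every $d$, if the covariance matrix has fixed rank.
We ask what remains of this result when each feature also carries independent noise of its own variance, so that the covariance matrix is diagonal plus fixed-rank.
We show that the problem stays polynomial for one component, and is NP-hard for two components and rank one.
We then give a $(1-\eps)$-approximation algorithm whose running time is a polynomial in the input size times $(1/\eps)^{O(\min\{d,\log(1/\eps)\})}$.
Finally, we prove that under the Exponential Time Hypothesis this quasi-polynomial dependence on $1/\eps$ is optimal, already in rank one.
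\end{abstract}

\emph{Key words:} principal component analysis; sparsity; factor model; approximation scheme; Exponential Time Hypothesis

\section{Introduction}

\emph{Sparse principal component analysis} looks for a few directions that explain much of the variance of a dataset and involve only a few of its $n$ features.
The input consists of an $n\times n$ positive semidefinite \emph{covariance matrix} $K$ and integers $1\le d\le s\le n$, and the problem is
\begin{align}
\label{spca}
\tag{SPCA}
\OPT:=\max_{\substack{X\in\R^{n\times d}\\ X^\transp X=I_d,\ |\supp(X)|\le s}}\ \trace(X^\transp KX),
\end{align}
where $\supp(X)$ indexes the nonzero rows of $X$.
We call a subset $S$ of $[n]:=\{1,\dots,n\}$ with $|S|=s$ a \emph{support}.
The best value attainable on $S$ is the sum $F(S)$ of the $d$ largest eigenvalues of the principal submatrix $K_S$, and the corresponding eigenvectors attain it.
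The task is therefore to choose $S$.
A support is \emph{optimal} if $F(S)=\OPT$, and \emph{$\eps$-optimal} if $F(S)\ge(1-\eps)\OPT$.

For general $K$, approximating \ref{spca} is hard already when $d=1$ \cite{ChaPapRub16,Mag17}; see \cite{DeyMolWan} for computational methods when $d>1$.
The picture changes if $K$ has fixed rank.
Asteris et al.~\cite{AstPapKar14} solve this case in polynomial time for $d=1$, and Del Pia~\cite{Del23} does so for every $d$, even when $d$ is part of the input.

Data generated by $r$ latent factors has a covariance matrix of rank $r$ only if it is free of noise.
In the classical \emph{factor model} each feature $j$ also carries independent noise of variance $\delta_j\ge0$, and
\begin{align}
\label{eq factor}
K=D+RR^\transp,\qquad D=\operatorname{diag}(\delta_1,\dots,\delta_n),\qquad R\in\R^{n\times r}.
\end{align}
If all the $\delta_j$ are equal, then $D$ adds a constant to the objective and the algorithm of \cite{Del23} applies.
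In this paper we determine what happens when they differ.
Throughout, $K$ is given by rational $D$ and $R$ as in \eqref{eq factor}, and $\size$ is their encoding length.

\subsection{Approximate solutions}

Our first main result is an approximation scheme for any number of components.

\begin{theorem}
\label{th alg}
There is an algorithm that, given $\eps\in(0,1/2]$, finds an $\eps$-optimal support of \ref{spca} in time
$$
n^{O(r^2)}\cdot(r/\eps)^{O(r^2\min\{d,\,\log(r/\eps)\})}\cdot\size^{O(1)}.
$$
\end{theorem}

For fixed $r$ and $d$ this is a fully polynomial-time approximation scheme (FPTAS).
For fixed $r$ and arbitrary $d$, the running time is $\size^{O(1)}(1/\eps)^{O(\log(1/\eps))}$.
We prove Theorem~\ref{th alg} in Section~\ref{sec alg}.

One might expect the logarithm in the exponent to be removable.
A quasi-polynomial bound of similar origin was proved by Bravyi and Gosset~\cite{BraGos17} for the ground energy of quantum impurity models, and it was recently made polynomial \cite{JiaEtAl26}.
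Our second main result shows that here no such improvement is possible.
It assumes the Exponential Time Hypothesis (ETH), which rules out subexponential algorithms for 3SAT \cite{ImpPatZan01}.

\begin{theorem}
\label{th eth}
Unless ETH fails, no algorithm finds an $\eps$-optimal support of \ref{spca} in time
$$
(\size/\eps)^{o(d+\log(\size/\eps))},
$$
even if $r=1$.
In particular, there is no FPTAS for $r=1$.
\end{theorem}

Thus, under ETH and for every fixed $r\ge1$, the best possible dependence on the accuracy is $2^{\Theta(\log^2(1/\eps))}$.
By Theorem~\ref{th alg}, the absence of an FPTAS cannot be explained in the usual way, by NP-hardness with an inverse polynomial gap, unless NP has quasi-polynomial algorithms.
We prove Theorem~\ref{th eth} in Section~\ref{sec eth}.

\subsection{Optimal solutions}

For exact optimization, the boundary lies between one and two components.

\begin{theorem}
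\label{th exact}
If $d=1$, an optimal support of \ref{spca} can be found in time $n^{O(r)}\size^{O(1)}$.
If $d=2$, finding an optimal support is NP-hard, even for $r=1$.
\end{theorem}

So the theorem of \cite{AstPapKar14} extends to factor models, while that of \cite{Del23} does not, unless P${}={}$NP.
We prove Theorem~\ref{th exact} in Section~\ref{sec exact}.

We know of no earlier results on the worst-case complexity of \ref{spca} for matrices \eqref{eq factor} with fixed $r$ and arbitrary $D$.
Besides \cite{AstPapKar14,Del23}, the closest work is that of Del Pia and Zhou~\cite{DelZho26}.
They take $D=0$ and give each component its own support, and they obtain NP-hardness for $r=d=2$ and an FPTAS for fixed $r$ and $d$.
Their hardness comes from orthogonality across different supports, which plays no role in \ref{spca}.

\subsection{Techniques}

Our algorithm starts from the integral formula of Coulson~\cite{Cou40}.
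It expresses $F(S)$ through an $r\times r$ matrix that is additive over $S$ and depends on a frequency $\omega$.
We sort the features by the distance of $\delta_j$ from the $d$th eigenvalue, and we place the frequencies on the same scale.
At any cut of this scale, the influence of each side on the other is described by $O(\log(1/\eps))$ numbers of $O(\log(1/\eps))$ bits, for fixed $r$.
This is the compression behind the fast multipole method \cite{GreRok87}.
We use it to trim the states of a dynamic program, in the tradition of \cite{IbaKim75}, with information flowing in both directions.

For the lower bounds, we add one feature with a very large loading, which reverses the sign of the rank-one term seen by the other features.
The secular equation \cite{Gol73} then turns \ref{spca} into a subset sum problem on the columns of a Cauchy matrix.
This problem is a relative of the moments subset sum problem of \cite{GanGhaGri16}, although our reduction is different.
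To match Theorem~\ref{th alg}, we must encode a formula of size $N$ in $O(\sqrt N)$ equations that hold to $O(\sqrt N)$ bits.
We do so by using the primes in the denominators of the Cauchy matrix as communication channels, and we route the formula through them with two standard tools from additive combinatorics.

\subsection{Model of computation and practical relevance}

Running times count bit operations, and we assume without loss of generality that $1/\eps$ is an integer.
Our aim is to classify the problem, and we have not optimized the constants in the exponents.
The case $d\ge r/\eps$ is, however, simple enough for practical use: it requires a single assignment problem (Claim~\ref{cl many}).

\section{A lemma on low-rank updates}

We first collect some standard facts.
We write $\norm\cdot$ for the spectral norm and $\Fnorm\cdot$ for the Frobenius norm.
For a symmetric matrix $A$, we denote its eigenvalues by $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, the sum of the first $d$ of them by $\sigma_d(A)$, and the number of those larger than $t$ by $\nu(A,t)$.

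\begin{lemma}
\label{lem}
Let $K=D+RR^\transp$ be as in \eqref{eq factor}.
For $z\in\mathbb C\setminus\{\delta_1,\dots,\delta_n\}$ let $M(z):=R^\transp(D-zI)^{-1}R$.
\begin{enumerate}[label=(\alph*)]
\item We have $\lambda_{i+r}(K)\le\lambda_i(D)\le\lambda_i(K)$ whenever the indices make sense.
Hence $0\le\nu(K,t)-\nu(D,t)\le r$ for all real $t$.
\item For real $t\notin\{\delta_1,\dots,\delta_n\}$, the matrix $I+M(t)$ has exactly $\nu(K,t)-\nu(D,t)$ negative eigenvalues.
\item For $z=t+\ii\omega$ with $\omega>0$, we have $\det(I+M(z))=\det(K-zI)/\det(D-zI)$ and $\norm{(I+M(z))^{-1}}\le1+\norm R^2/\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Weyl's inequality.
The two Schur complements of
$$
\begin{pmatrix}D-zI&R\\R^\transp&-I\end{pmatrix}
$$
are $K-zI$ and $-I-M(z)$.
Counting the positive eigenvalues of this matrix in both ways, for $z=t$, gives (b).
Computing its determinant in both ways gives the identity in (c).
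The norm bound follows from $(I+M(z))^{-1}=I-R^\transp(K-zI)^{-1}R$.
\end{proof}

\section{Proof of Theorem~\ref{th alg}}
\label{sec alg}

Let $R_j$ be row $j$ of $R$, and for $A\subseteq[n]$ let $R_A$ consist of the rows in $A$.
We begin by comparing $F$ with the simpler function $U(S):=\sigma_d(D_S)+\Fnorm{R_S}^2$.

\begin{claim}
\label{cl many}
Every support satisfies $F(S)\le U(S)\le(1+r/d)F(S)$.
A support that maximizes $U$ can be found in polynomial time.
\end{claim}

\begin{cpf}
The first inequality holds because $\sigma_d$ is subadditive.
By Lemma~\ref{lem}(a) and $D\succeq0$, we have $\sum_{i>d+r}\lambda_i(K_S)\le\sum_{i>d}\lambda_i(D_S)$.
Subtracting both sides from $\trace(K_S)$ gives $U(S)\le\sum_{i\le\min\{s,d+r\}}\lambda_i(K_S)\le(1+r/d)F(S)$.
To maximize $U$, we select $d$ features with profit $\delta_j+\norm{R_j}^2$ and $s-d$ other features with profit $\norm{R_j}^2$.
This is an assignment problem.
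\end{cpf}

Claim~\ref{cl many} proves the theorem if $d\ge r/\eps$ or $\max U=0$, so we exclude these cases.
We scale $K$ by a power of four so that $1/4<\max U\le1$.
Then $\OPT\ge1/(8r)$, and
\begin{align}
\label{eq normal}
0\le\delta_j\le1,\qquad 0\preceq K_S\preceq I,\qquad \Fnorm{R_A}^2\le1
\end{align}
for all features $j$, supports $S$, and sets $A$ with $|A|\le s$.
We use the parameters
$$
m:=\lceil88r^2/\eps^2\rceil,\quad q:=m+1,\quad \eta:=\frac1m,\quad
\Delta:=\Big(\frac{\eta}{5r}\Big)^2,\quad \theta:=\frac{\eta\Delta^2}{3rq^2}.
$$
All of them and their inverses are at most $(r/\eps)^{O(1)}$.

We round each $\delta_j$ down to a multiple of $\eta$.
This preserves \eqref{eq normal} and lowers each $F(S)$ by an amount between $0$ and $d\eta$.
From now on $D$, $K$ and $F$ refer to the rounded instance, and $S^*$ is an optimal support of it.
Since $(4d+2r+5)\eta\le11r\eta/\eps\le\eps/(8r)$, it suffices to find a support $S$ with
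\begin{align}
\label{eq goal}
F(S)\ge F(S^*)-(3d+2r+5)\eta.
\end{align}

\subsection{Levels and frequencies}

For $A\subseteq[n]$ let
$$
M_A(z):=\sum_{j\in A}\frac{R_j^\transp R_j}{\delta_j-z}.
$$
We evaluate this matrix at two kinds of points.
The first are the \emph{levels}, which form the set $\cT:=\{(c+\frac12)\eta: c=-1,0,\dots,m\}$.
Every level is at distance at least $\eta/2\ge\Delta$ from every $\delta_j$.
For $\tau\in\cT$ let $\cnt(A,\tau):=\min\{d,|\{j\in A:\delta_j>\tau\}|\}$.
We say that a support $S$ \emph{agrees with $S^*$ at $\tau$} if $\cnt(S,\tau)=\cnt(S^*,\tau)$ and $\norm{M_S(\tau)-M_{S^*}(\tau)}\le\eta$.

\begin{claim}
\label{cl level}
Let $S$ agree with $S^*$ at $\tau$, and let $i\in[d]$.
If $\lambda_i(K_{S^*})>\tau$, then $\lambda_i(K_S)\ge\tau-2\eta$.
If $\lambda_i(K_{S^*})\le\tau$, then $\lambda_i(K_S)\le\tau+2\eta$.
\end{claim}

\begin{cpf}
If the common count is $d$, both eigenvalues exceed $\tau$ by Lemma~\ref{lem}(a), and we are done.
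Otherwise $\nu(D_S,\tau)=\nu(D_{S^*},\tau)$.
Let $K^\pm:=D_S+(1\pm\eta)^{-1}R_SR_S^\transp$.
We have
$$
(1-\eta)I+M_S(\tau)\preceq I+M_{S^*}(\tau)\preceq(1+\eta)I+M_S(\tau),
$$
so Lemma~\ref{lem}(b) gives $\nu(K^+,\tau)\le\nu(K_{S^*},\tau)\le\nu(K^-,\tau)$.
The claim follows from $\norm{K^\pm-K_S}\le2\eta$.
\end{cpf}

The second kind of points are $t+\ii\omega$, where $t$ is a fixed level and $\omega$ ranges over the \emph{frequencies} $\Omega^*:=\{\Delta,2\Delta,\dots,1/\Delta\}$.
Note that $|\Omega^*|=\Delta^{-2}$.
We define
\begin{gather*}
g(A):=\sum_{j\in A}\Big((\delta_j-t)_++\tfrac12\norm{R_j}^2\Big),\qquad
\psi_\omega(A):=\frac\Delta\pi\ln\big|\det(I+M_A(t+\ii\omega))\big|,\\
\Psi(A):=g(A)+\sum_{\omega\in\Omega^*}\psi_\omega(A),
\end{gather*}
where $x_+:=\max\{x,0\}$.
The next claim is a discrete form of Coulson's formula.
Its error does not depend on $s$.

\begin{claim}
\label{cl coulson}
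Every support satisfies $\big|\Psi(S)-\sum_{i=1}^s(\lambda_i(K_S)-t)_+\big|\le\eta$.
\end{claim}

\begin{cpf}
Let $e(x):=|x|-\frac\Delta\pi\sum_{\omega\in\Omega^*}\ln(1+x^2/\omega^2)$.
From $x_+=(x+|x|)/2$, Lemma~\ref{lem}(c) and \eqref{eq normal} we obtain
\begin{align*}
\sum_i(\lambda_i(K_S)-t)_+-\Psi(S)
&=\frac12\sum_i\big(e(\lambda_i(K_S)-t)-e(\lambda_i(D_S)-t)\big)\\
&=\frac12\int_{-2}^2e'(x)\big(\nu(K_S,t+x)-\nu(D_S,t+x)\big)\,dx.
\end{align*}
As $e$ is even, Lemma~\ref{lem}(a) bounds the absolute value of this by $r\int_0^2|e'(x)|\,dx$.

Fix $x>0$ and let $f(\omega):=\frac2\pi\cdot\frac{x}{x^2+\omega^2}$.
Then $e'(x)=\int_0^\infty f-\Delta\sum_{\omega\in\Omega^*}f(\omega)$.
Since $f$ is decreasing,
$$
0\le e'(x)\le\int_0^\Delta f+\int_{1/\Delta}^\infty f
=\tfrac2\pi\arctan(\Delta/x)+\tfrac2\pi\arctan(\Delta x)\le\sqrt{\Delta/x}+\Delta x.
$$
Hence $r\int_0^2|e'|\le5r\sqrt\Delta=\eta$.
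\end{cpf}

We also need the stability of $\psi_\omega$.
Let $A,A'$ satisfy $\Fnorm{R_A}^2,\Fnorm{R_{A'}}^2\le q$, and let $M,M'$ be their matrices at $t+\ii\omega$.
By Lemma~\ref{lem}(c),
$$
\frac{|\det(I+M')|}{|\det(I+M)|}=\big|\det\big(I+(I+M)^{-1}(M'-M)\big)\big|\le\Big(1+\frac{2q}\Delta\norm{M'-M}\Big)^r.
$$
The same holds with $M$ and $M'$ exchanged, and so
\begin{align}
\label{eq lip}
|\psi_\omega(A)-\psi_\omega(A')|\le rq\,\norm{M_A(t+\ii\omega)-M_{A'}(t+\ii\omega)}.
\end{align}

\subsection{A maximum-profit path problem}

A \emph{run} is specified by a level $t$, a nonempty set $L\subseteq\cT$, and a set $\Omega$ that is either $\Omega^*$ or empty.
Each run builds an acyclic directed graph and produces a family of candidate supports.

We partition the features into classes $C_1,\dots,C_q$, some possibly empty, one for each value $\delta\in\{0,\eta,\dots,1\}$.
We order the classes so that the distances $\rho_c:=|\delta-t|$ are nondecreasing.
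We partition $\Omega$ into $\Omega_1:=\Omega\cap[0,\rho_2)$ and $\Omega_c:=\Omega\cap[\rho_c,\rho_{c+1})$ for $c\ge2$, where $\rho_{q+1}:=\infty$.

For each class we build a family $\cW_c$ of \emph{options}.
We round each entry of each $R_j^\transp R_j$ down to a multiple of $\theta\Delta/(rn)$.
Among the subsets of $C_c$ with at most $s$ elements, we keep one for each attainable pair of cardinality and rounded sum.
Adding one feature at a time, this takes $(nr/\eps)^{O(r^2)}$ steps.
For each $A\subseteq C_c$ with $|A|\le s$ there is then $W\in\cW_c$ with
\begin{align}
\label{eq option}
|W|=|A|,\qquad\norm{M_W(z)-M_A(z)}\le\theta\quad\forall z\in L\cup(t+\ii\Omega).
\end{align}

Next, we define when two sets on the same side of a cut $c\in\{0,\dots,q\}$ are interchangeable.
Sets $A,A'\subseteq C_1\cup\dots\cup C_c$ are \emph{close at $c$} if $|A|=|A'|$, $\cnt(A,\tau)=\cnt(A',\tau)$ for all $\tau\in L$, and
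$$
\norm{M_A(z)-M_{A'}(z)}\le\theta\qquad\forall z\in Z_c:=L\cup\big(t+\ii(\Omega_{c+1}\cup\dots\cup\Omega_q)\big).
$$
Sets $B,B'\subseteq C_{c+1}\cup\dots\cup C_q$ are \emph{close at $c$} if
$$
\norm{M_B(z)-M_{B'}(z)}\le\theta\qquad\forall z\in Z'_c:=t+\ii(\Omega_1\cup\dots\cup\Omega_c).
$$
Let $\cA_0:=\{\emptyset\}$.
For $c=1,\dots,q$, let $\cA_c$ be a maximal subfamily of $\{A\cup W:A\in\cA_{c-1},W\in\cW_c\}$ in which no two sets are close at $c$.
Likewise let $\cB_q:=\{\emptyset\}$, and for $c=q,\dots,1$ let $\cB_{c-1}$ be a maximal subfamily of $\{W\cup B:W\in\cW_c,B\in\cB_c\}$ in which no two sets are close at $c-1$.
These families are computed greedily.

\begin{claim}
\label{cl size}
Let $h:=0$ if $\Omega=\emptyset$, and $h:=\lceil\log_2(4q/(\theta\Delta))\rceil$ otherwise.
Each $\cA_c$ and each $\cB_c$ has at most $(n+1)(r/\eps)^{O(r^2(h+|L|))}$ members.
\end{claim}

\begin{cpf}
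Let $c\ge1$ and $A\in\cA_c$.
As $A$ is a union of at most $q$ options, $\Fnorm{R_A}^2\le q$.
Let $\rho:=\rho_{c+1}$, $j\in A$, $x:=\delta_j-t$, and $\omega\in\Omega_{c+1}\cup\dots\cup\Omega_q$.
Then $|x|\le\rho\le\omega$, and
\begin{align}
\label{eq series}
\frac1{x-\ii\omega}=(x+\ii\omega)\sum_{l\ge0}\frac{(\rho^2-x^2)^l}{(\rho^2+\omega^2)^{l+1}}.
\end{align}
The series is geometric with ratio at most $1/2$.
Keeping its first $h$ terms changes $M_A(t+\ii\omega)$ by at most $2^{-h}q/\Delta\le\theta/4$.
The result has the form $\sum_{l<h}(Y_l+\ii\omega Y'_l)(\rho^2+\omega^2)^{-l-1}$, where the real $r\times r$ matrices $Y_l,Y_l'$ do not depend on $\omega$.

We measure tuples of matrices indexed by $Z_c$ by the largest norm of an entry.
We have shown that $(M_A(z))_{z\in Z_c}$ is within $\theta/4$ of a point in a real subspace that has dimension at most $r^2(2h+|L|)$ and does not depend on $A$.
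This point has norm at most $2q/\Delta$.
Two members of $\cA_c$ with the same cardinality and counts give points more than $\theta/2$ apart.
By comparing volumes, there are at most $(9q/(\theta\Delta))^{r^2(2h+|L|)}$ such points.
The cardinality and the counts take at most $(n+1)(d+1)^{|L|}$ values, and $d<r/\eps$.

For $\cB_c$ we have $\omega\le\rho\le|x|$, and the same argument applies with $x^2$ and $\omega^2$ exchanged in the sum in \eqref{eq series}.
\end{cpf}

The graph has vertex layers $V_c:=\cA_c\times\cB_c$ for $c=0,\dots,q$.
It has an arc from $(A,B)\in V_{c-1}$ to $(A',B')\in V_c$ with \emph{label} $W\in\cW_c$ whenever $A\cup W$ is close to $A'$ at $c$, and $W\cup B'$ is close to $B$ at $c-1$.
The \emph{profit} of this arc is
$$
g(W)+\sum_{\omega\in\Omega_c}\psi_\omega(A\cup W\cup B').
$$
We compute the profits with error at most $\eta/(2q)$.
For each vertex $(A,\emptyset)\in V_q$ with $|A|=s$ that is reachable from $V_0$, we find a path from $V_0$ to it of maximum computed profit.
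The union of the labels of this path has cardinality $s$, and we call it a \emph{candidate support}.

\begin{claim}
\label{cl run}
Every run produces a candidate support $S$ that agrees with $S^*$ at all levels in $L$ and, if $\Omega=\Omega^*$, satisfies $\Psi(S)\ge\Psi(S^*)-2\eta$.
\end{claim}

\begin{cpf}
Consider any path from $V_0$ to $V_q$, with vertices $(A_c,B_c)$ and labels $W_c$, and let $S':=\bigcup_cW_c$.
The sets $Z_c$ shrink as $c$ grows, and the sets $Z_c'$ shrink as $c$ decreases.
By induction in each direction,
\begin{align*}
\norm{M_{A_c}(z)-M_{W_1\cup\dots\cup W_c}(z)}&\le c\theta&&\forall z\in Z_c,\\
\norm{M_{B_c}(z)-M_{W_{c+1}\cup\dots\cup W_q}(z)}&\le(q-c)\theta&&\forall z\in Z'_c,
\end{align*}
and $A_c$ has the same cardinality and counts as $W_1\cup\dots\cup W_c$.
For $\omega\in\Omega_c$, the point $t+\ii\omega$ lies in $Z_{c-1}\cap Z_c'$.
At this point the matrices of $A_{c-1}\cup W_c\cup B_c$ and of $S'$ thus differ by at most $q\theta$.
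If $\Omega=\Omega^*$, then \eqref{eq lip} shows that the profit of the path is within $rq^2\theta|\Omega^*|=\eta/3$ of $\Psi(S')$.

Now let $W^\circ_c$ be an option given by \eqref{eq option} for $S^*\cap C_c$, and let $S^\circ:=\bigcup_cW_c^\circ$.
The sets $S^\circ$ and $S^*$ have the same cardinality and counts, and their matrices differ by at most $q\theta$ on $L\cup(t+\ii\Omega)$.
In particular, $|\Psi(S^\circ)-\Psi(S^*)|\le\eta/3$ if $\Omega=\Omega^*$.
Some path has labels $W^\circ_1,\dots,W^\circ_q$: by maximality of the families, we can choose its sets $A_c$ in increasing order of $c$, and its sets $B_c$ in decreasing order.

Let $S$ be the candidate support of the last vertex of this path.
At each level in $L$, the sets $S$ and $S^*$ have the same count, and their matrices differ by at most $3q\theta\le\eta$.
The profit of the path of $S$ is at least that of the path of $S^\circ$ minus $\eta$.
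Hence, if $\Omega=\Omega^*$, we have $\Psi(S)\ge\Psi(S^*)-\eta-3\cdot\eta/3$.
\end{cpf}

If $d\le\log_2(r/\eps)$, the algorithm performs a run with $\Omega=\emptyset$ and arbitrary $t$ for every nonempty $L\subseteq\cT$ with $|L|\le d$.
Otherwise, it performs a run with $\Omega=\Omega^*$ and $L=\{t-\eta,t\}$ for every positive level $t$.

\begin{claim}
\label{cl final}
Some candidate support satisfies $F(S)\ge F(S^*)-(3d+2r+4)\eta$.
\end{claim}

\begin{cpf}
In the first case, take $L=\{\tau_1,\dots,\tau_d\}$ with $\tau_i<\lambda_i(K_{S^*})\le\tau_i+\eta$.
Claims~\ref{cl level} and~\ref{cl run} give a candidate with $\lambda_i(K_S)\ge\lambda_i(K_{S^*})-3\eta$ for all $i\in[d]$.

In the second case, take $t$ with $t-\eta<\lambda_d(K_{S^*})\le t$, and let $S$ be given by Claim~\ref{cl run}.
For a support $S'$ let $G(S'):=dt+\sum_i(\lambda_i(K_{S'})-t)_+$, so that
\begin{align}
\label{eq GF}
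G(S')-F(S')=\sum_{i\le d}(t-\lambda_i(K_{S'}))_++\sum_{i>d}(\lambda_i(K_{S'})-t)_+\ge0.
\end{align}
Claims~\ref{cl coulson} and~\ref{cl run} yield $G(S)\ge G(S^*)-4\eta\ge F(S^*)-4\eta$.
By Claim~\ref{cl level}, $t-3\eta\le\lambda_d(K_S)\le t+2\eta$.
Moreover $\nu(D_{S^*},t)\le\nu(K_{S^*},t)<d$, so $\nu(D_S,t)<d$ and $\nu(K_S,t)<d+r$.
Then \eqref{eq GF} gives $G(S)-F(S)\le3d\eta+2r\eta$.
\end{cpf}

The algorithm evaluates $F$ on all candidate supports with error at most $\eta/2$ and returns the best one.
By Claim~\ref{cl final}, the output satisfies \eqref{eq goal}.

It remains to bound the running time.
A run takes time polynomial in $\size$, in $r/\eps$, and in the sizes of the families $\cW_c,\cA_c,\cB_c$.
In the first case there are $(r/\eps)^{O(d)}$ runs, with $h+|L|\le d$.
In the second case there are $q$ runs, with $h+|L|=O(\log(r/\eps))$.
Claim~\ref{cl size} now gives the bound in Theorem~\ref{th alg}.
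\qed

\section{The Cauchy subset sum problem}
\label{sec css}

Both of our hardness proofs go through the following problem.
An instance of \emph{Cauchy subset sum} consists of positive integers $k$ and $m\le n$, rationals $y_1,\dots,y_n\ge0$, and rationals $b_1,\dots,b_k\in[0,n]$.
We call the elements of $[n]$ \emph{items}, and a set $S$ of $m$ items a \emph{selection}.
We define
$$
h_i(S):=\sum_{j\in S}\frac1{i+y_j}\quad(i\in[k]),\qquad\err(S):=\max_{i\in[k]}|h_i(S)-b_i|,
$$
and we look for a selection of small error.

\begin{proposition}
\label{prop css}
Given such an instance, an integer $T\ge4+\max\{k,n,y_1,\dots,y_n\}$, and a rational $\mu\in(0,1]$, one can construct in polynomial time an instance of \ref{spca} with $r=1$ and $d=k+1$, and a number $\eps\ge(\mu/T)^{O(1)}$, with the following property.
The items are among the features, and if some selection has error at most $\mu$, then the items in any $\eps$-optimal support form a selection of error at most $T^2\mu$.
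\end{proposition}

\begin{proof}
Let $\gamma:=\mu^2/(1000T^3)$ and $H:=\gamma^{-6}$.
The features are the $n$ items, $k$ \emph{probes}, and one \emph{anchor}, and the sparsity is $s:=m+k+1$.
We define a diagonal matrix $E$ and a vector $v$, both indexed by the probes and the items.
Probe $i\in[k]$ has diagonal entry $i$ and weight $\gamma$.
Item $j$ has diagonal entry $-y_j$ and weight
$$
w_j:=1-2\gamma\sum_{i=1}^k\frac1{(4+b_i)^2(i+y_j)}\in[1-\gamma k/8,\,1].
$$
Each entry of $v$ is half the square root of the corresponding weight.
Let $B:=E-vv^\transp$.
Note that $\norm v^2\le T/2$ and $\norm{E\pm vv^\transp}\le2T$.
With the anchor as first index, we set
\begin{align}
\label{eq flip}
K:=\begin{pmatrix}-H&0\\0&E\end{pmatrix}+\begin{pmatrix}\sqrt{2H}\\v\end{pmatrix}\begin{pmatrix}\sqrt{2H}\\v\end{pmatrix}^{\!\transp}
=uu^\transp+\begin{pmatrix}0&0\\0&B\end{pmatrix},\qquad u:=\begin{pmatrix}\sqrt H\\\sqrt2\,v\end{pmatrix}.
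\end{align}
We first analyze $F$ for this matrix, and then bring it into the required form.

\emph{The anchor.}
A support without the anchor has value at most $2T^2$.
Consider a support $\bar J$ that consists of the anchor and a set $J$, and let
$$
\Theta(J):=2\norm{v_J}^2+\sigma_k(B_J).
$$
The angle between $u_{\bar J}$ and the first coordinate vector is at most $\sqrt{T/H}$.
So there is a rotation $Q$ with $\norm{Q-I}\le\sqrt{T/H}$ that maps this coordinate vector to $u_{\bar J}/\norm{u_{\bar J}}$.
By \eqref{eq flip}, $Q^\transp K_{\bar J}Q$ is within $4T\sqrt{T/H}$ of the block diagonal matrix with blocks $H+2\norm{v_J}^2$ and $B_J$.
Therefore
\begin{align}
\label{eq anchor}
|F(\bar J)-H-\Theta(J)|\le4T^2\sqrt{T/H}\le\gamma^2.
\end{align}

\emph{The probes.}
Let $c_0:=(k(k+1)+k\gamma+m)/2$.
If $J$ misses $l\ge1$ probes, then $\sigma_k(B_J)\le\sigma_k(E_J)\le k(k+1)/2-l$ and $2\norm{v_J}^2\le(k\gamma+m+l)/2$.
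Thus $\Theta(J)\le c_0-1/2$.

Now let $J$ consist of all probes and a selection $S$, and fix $i\in[k]$.
We have $\det(B_J-\lambda I)=\det(E_J-\lambda I)\,(1-v_J^\transp(E_J-\lambda I)^{-1}v_J)$.
Hence $\lambda\in[i-\gamma,i)$ is an eigenvalue of $B_J$ if and only if $(i-\lambda)f_i(\lambda)=\gamma$, where
$$
f_i(\lambda):=4+\sum_{j\in S}\frac{w_j}{\lambda+y_j}+\sum_{l\in[k]\setminus\{i\}}\frac\gamma{\lambda-l}.
$$
On $[i-\gamma,i]$ we have $|f_i(\lambda)-4-h_i(S)|\le n(2\gamma+\gamma k/8)+2\gamma k\le\gamma T^2$, and so $f_i\ge3$.
By the intermediate value theorem there is an eigenvalue $\lambda=i-\gamma/f_i(\lambda)$ in this interval.
It is within $\gamma^2T^2/12$ of $i-\gamma/(4+h_i(S))$.
These $k$ eigenvalues are the largest ones, because $B_J\preceq E_J$ has at most $k$ positive eigenvalues.
By the choice of the weights,
\begin{align}
\label{eq theta}
\bigg|\Theta(J)-c_0+\gamma\sum_{i=1}^k\Big(\frac{h_i(S)}{(4+b_i)^2}+\frac1{4+h_i(S)}\Big)\bigg|\le\frac{\gamma^2T^3}{12}.
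\end{align}
In particular $\Theta(J)\ge c_0-1/4$.
Call a support \emph{full} if it contains the anchor and all probes.
We have shown that every full support is better by at least $1/5$ than every other support.

\emph{The items.}
The sum in \eqref{eq theta} equals $\sum_i\big(2/(4+b_i)-4/(4+b_i)^2\big)+\phi(S)$, where
$$
\phi(S):=\sum_{i=1}^k\frac{(h_i(S)-b_i)^2}{(4+h_i(S))(4+b_i)^2},\qquad
\frac{\err(S)^2}{T^3}\le\phi(S)\le\frac{T\err(S)^2}{64}.
$$
By \eqref{eq anchor} and \eqref{eq theta}, the full support with selection $S$ has value within $\gamma\mu^2/8$ of $c_1-\gamma\phi(S)$, where $c_1$ does not depend on $S$.

To obtain the instance, we add $HI$ to the diagonal matrix in \eqref{eq flip}.
This makes it nonnegative and adds $dH$ to all values.
We also replace $(\sqrt{2H},v)$ by a rational vector, changing $K$ by at most $\gamma\mu^2/(8T)$ in norm and each value by at most $\gamma\mu^2/8$.
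Then $\OPT\le3TH$, and we set $\eps:=1/\lceil6TH/(\gamma\mu^2)\rceil$.
An $\eps$-optimal support loses at most $\gamma\mu^2/2$, so it is full.
Its selection $S'$ satisfies $\phi(S')\le\phi(S)+\mu^2$ for every selection $S$.
If $\err(S)\le\mu$, this gives $\phi(S')\le T\mu^2$, and thus $\err(S')\le T^2\mu$.
\end{proof}

\section{Proof of Theorem~\ref{th eth}}
\label{sec eth}

Let $\Phi$ be a CNF formula with $N$ occurrences of literals, in which each clause has at most three literals and each variable occurs at most three times.
Under ETH, the satisfiability of such formulas cannot be decided in time $2^{o(N)}$.
This follows from the sparsification lemma \cite{ImpPatZan01} and the linear-size reduction in \cite{Tov84}.

Let $\ell:=\lceil C\sqrt N\rceil$, where $C$ is a sufficiently large absolute constant.
We construct, in time $2^{O(\ell)}$, an instance of Cauchy subset sum with
$$
k:=3\ell,\qquad m:=19\ell+1.
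$$
Let $\cP$ be the set of primes in $(9\ell,10\ell]$, and let $I$ and $J$ be the sets of integers in $(7\ell,9\ell]$ and in $(16\ell,19\ell]$.
Let $\Gamma$ be the bipartite graph on $I\cup J$ with an edge $\{a,a+p\}$ for every $a\in I$ and $p\in\cP$.
We call $p$ \emph{the prime of} this edge.
The edges at a vertex have distinct primes.
Finally, let $\Lambda:=\lcm(1,\dots,22\ell)$.
By the prime number theorem, $|\cP|\ge\ell/(2\ln\ell)$ and $\Lambda=2^{O(\ell)}$.

\subsection{Routing the formula}

The graph $\Gamma$ has $\Theta(\ell^2/\log\ell)$ edges, and each will carry $\log_2\ell$ bits.
To use a constant fraction of this capacity, we rely on two known results.
The first is Schnirelmann's sieve bound.
The second is the graph lemma behind the Balog--Szemer\'edi--Gowers theorem.

\begin{proposition}[Chapter 7 in \cite{Nat96}]
\label{prop sieve}
The number of quadruples of primes $p_1,\dots,p_4\le x$ with $p_1+p_2=p_3+p_4$ is $O(x^3/\ln^4x)$.
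\end{proposition}

\begin{proposition}[Section 6.4 in \cite{TaoVu06}]
\label{prop bsg}
For every $\kappa>0$ there is $\kappa'>0$ such that the following holds for large $\ell$.
If a bipartite graph has $2\ell$ vertices on each side and at least $\kappa\ell^2$ edges, then its two sides have subsets $X,Y$ of size at least $\kappa'\ell$ such that any $x\in X$ and $y\in Y$ are joined by at least $\kappa'\ell^2$ paths of length three.
\end{proposition}

\begin{claim}
\label{cl route}
In time $2^{O(\ell)}$ we can place each variable and each clause of $\Phi$ at a vertex of $\Gamma$, and find for each occurrence a walk of length six from its variable to its clause, so that each edge is traversed at most $\log_2\ell$ times in total.
\end{claim}

\begin{cpf}
We first choose greedily a set $\cD$ of positive integers, each with a representation $e=p_e-p'_e$ where $p_e,p_e'\in\cP$.
A prime is retired once it appears in at least $\frac12\ln\ell$ representations.
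While $|\cD|\le\ell/16$, at most $\ell/(4\ln\ell)$ primes are retired, so at least $\ell/(4\ln\ell)$ remain.
By Proposition~\ref{prop sieve} and the Cauchy--Schwarz inequality, the remaining primes have $\Omega(\ell)$ distinct differences.
We can therefore continue until $|\cD|\ge\kappa\ell$, for an absolute constant $\kappa>0$.
Each prime then appears in at most $\frac12\ln\ell+1\le\log_2\ell$ representations.

Let $G$ be the bipartite graph on two copies of $I$ in which $a$ on the left is adjacent to $a+e$ on the right, for $e\in\cD$.
Since $e<\ell$, it has at least $\kappa\ell^2$ edges.
We associate with the edge $(a,a+e)$ the path $a,\ a+p_e,\ a+e$ in $\Gamma$.
An edge of $\Gamma$ with prime $p$ lies on at most one such path for each representation that contains $p$.
It thus suffices to route the occurrences along edge-disjoint paths of length three in $G$.

We find sets $X,Y$ as in Proposition~\ref{prop bsg} by exhaustive search.
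We spread the variables evenly over $X$ and the clauses evenly over $Y$.
Each vertex of $G$ is then an end of at most $3\lceil N/(\kappa'\ell)\rceil$ of the required paths.
Let $\beta:=\kappa'/16$.
We choose the paths one at a time, and we never use as an inner vertex a \emph{busy} vertex, that is, one with at least $\beta\ell$ used edges.
At all times, each vertex then has at most $\beta\ell+2+3\lceil N/(\kappa'\ell)\rceil\le2\beta\ell$ used edges, and at most $6N/(\beta\ell)$ vertices are busy.

Among the paths of length three between given $x\in X$ and $y\in Y$, at most $8\beta\ell^2$ have a used first or last edge, at most $3N$ have a used middle edge, and at most $12N/\beta$ have a busy inner vertex.
Since $N\le\ell^2/C^2$, the total is less than $\kappa'\ell^2$, and a path is always available.
\end{cpf}

Each walk consists of six \emph{steps}.
A \emph{local assignment} at a vertex $a$ of $\Gamma$ gives a bit to every step on an edge at $a$, subject to three conditions:
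\begin{itemize}
\item whenever a walk passes through $a$, the entering and leaving steps have the same bit;
\item for each variable placed at $a$, the first steps of its walks have the same bit;
\item each clause placed at $a$ is satisfied when the bits on the last steps of its walks are read as the values of its variables.
\end{itemize}
Thus $\Phi$ is satisfiable if and only if there are local assignments at all vertices that are \emph{consistent}, in the sense that the two ends of each edge give the same bits to its steps.
By Claim~\ref{cl route}, we can encode the bits on an edge as an integer in $[0,\ell)$, which we call its \emph{message}.
A vertex has at most $\ell^{|\cP|}\le\Lambda$ local assignments.
We may assume that it has at least one, since otherwise $\Phi$ is unsatisfiable.

\subsection{A system of equations}

For each $a\in\{0,\dots,m-1\}$ we now define a list $Z_a$ of integers, and we consider the system
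\begin{align}
\label{eq system}
\sum_{a=0}^{m-1}\frac{z_a}{(i+a)^2}=0\quad\forall i\in[k],\qquad z_a\in Z_a\quad\forall a.
\end{align}
The first $2k$ unknowns serve as slack variables.
The next claim shows that they can cancel any integer vector.

\begin{claim}
\label{cl slack}
We can compute integers $c_{ia}$ with $|c_{ia}|\le2^{O(k)}$, for $i\in[k]$ and $0\le a<2k$, such that for all $i,l\in[k]$ the sum $\sum_ac_{ia}/(l+a)^2$ is $1$ if $l=i$, and $0$ otherwise.
\end{claim}

\begin{cpf}
Let $P_i(x):=\prod_{l\in[k]\setminus\{i\}}\frac{x-l}{i-l}$ and $Q(x):=\prod_{a=0}^{2k-1}(x+a)$.
We define $c_{ia}$ by the partial fraction expansion
$$
\frac{(i-x)P_i(x)^2\,Q(i)}{Q(x)}=\sum_{a=0}^{2k-1}\frac{c_{ia}}{x+a}.
$$
The derivative of the left-hand side is $-1$ at $i$ and $0$ at the other points of $[k]$, which gives the identities.
We have $c_{ia}=(i+a)P_i(-a)^2Q(i)/Q'(-a)$, and both
$$
|P_i(-a)|=\binom{a+i-1}{i-1}\binom{a+k}{k-i}\qquad\text{and}\qquad
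\Big|\frac{Q(i)}{Q'(-a)}\Big|=i\cdot\frac{(i+2k-1)!}{i!\,a!\,(2k-1-a)!}
$$
are integers of size $2^{O(k)}$.
\end{cpf}

For $0\le a<2k$, the list $Z_a$ contains all integers of absolute value at most $km\Lambda^2\max_{i,a'}|c_{ia'}|$.
For $a\in I\cup J$, it contains one integer $z\in[0,\Lambda^2)$ for each local assignment at $a$, defined by the Chinese remainder theorem as follows.
For each edge at $a$, with prime $p$ and message $\xi$, we require
$$
z\equiv\xi\pmod{p^2}\quad\text{if }a\in I,\qquad\qquad z\equiv-4\xi\pmod{p^2}\quad\text{if }a\in J.
$$
Here $p^2$ is the largest power of $p$ that divides $\Lambda^2$.
For every other prime, we require $z$ to be divisible by its largest power that divides $\Lambda^2$.
For all remaining $a$ we set $Z_a:=\{0\}$.

\begin{claim}
\label{cl system}
System \eqref{eq system} has a solution if and only if $\Phi$ is satisfiable.
\end{claim}

\begin{cpf}
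Call a rational number \emph{$p$-integral} if the prime $p$ does not divide its reduced denominator.
Consider an edge $\{a,a+p\}$, and let $i:=p-a$, which belongs to $[k]$.
All numbers $i+a'$ in equation $i$ lie in $[1,3p)$.
So the only terms whose denominators are divisible by $p$ are those of $a$ and $a+p$, and their sum is
\begin{align}
\label{eq pair}
\frac{z_a}{p^2}+\frac{z_{a+p}}{(2p)^2}=\frac{4z_a+z_{a+p}}{4p^2}.
\end{align}
This number is $p$-integral if and only if $z_a$ and $z_{a+p}$ encode the same message on the edge.
Hence a solution of \eqref{eq system} yields consistent local assignments.

Conversely, let $z_a$, for $a\in I\cup J$, encode consistent local assignments.
We show that $u_i:=\sum_{a\in I\cup J}z_a/(i+a)^2$ is an integer for every $i\in[k]$.
Fix any prime $p$.
Since $(i+a)^2$ divides $\Lambda^2$, the term of $a$ is $p$-integral unless $p$ divides $i+a$ and is the prime of an edge at $a$.
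In that case $i+a=p$ if $a\in I$, and $i+a=2p$ if $a\in J$.
Either way the edge is $\{p-i,2p-i\}$, and the terms of its two ends have the $p$-integral sum \eqref{eq pair}.
So $u_i$ is an integer, and $|u_i|\le m\Lambda^2$.
By Claim~\ref{cl slack}, setting $z_a:=-\sum_iu_ic_{ia}$ for $0\le a<2k$ completes a solution.
\end{cpf}

\subsection{From equations to selections}

Our instance of Cauchy subset sum has an item $(a,z)$ for every $a\in\{0,\dots,m-1\}$ and $z\in Z_a$.
Their number $n$ satisfies $m\le n\le2^{O(\ell)}$.
Let $T=2^{O(\ell)}$ be an integer that is at least $n+4$, $\Lambda^2$, $2^mm^2$, and the absolute value of every list entry.
We set $\eta:=T^{-7}$, $\mu:=4\eta^3T^3$, and
$$
\bar y_a:=a+\eta\,2^a(a+1)^2,\qquad y_{(a,z)}:=\bar y_a+\eta^2z,\qquad b_i:=\sum_{a=0}^{m-1}\frac1{i+\bar y_a}.
$$
Both $\bar y_a$ and $y_{(a,z)}$ lie in $[a,a+2\eta T]$, so the assumptions of Proposition~\ref{prop css} hold.

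\begin{claim}
\label{cl gap}
If \eqref{eq system} has a solution, then some selection has error at most $\mu$.
Otherwise, every selection has error larger than $T^2\mu$.
\end{claim}

\begin{cpf}
Let $S$ be a selection, and let $n_a$ be the number of its items with first coordinate $a$.
Suppose first that not all $n_a$ equal $1$.
Each of $1/(1+y_{(a,z)})$ and $1/(1+\bar y_a)$ is within $5\eta^2T^2$ of $1/(a+1)-\eta2^a$.
Therefore
$$
\bigg|h_1(S)-b_1-\sum_a\frac{n_a-1}{a+1}+\eta\sum_a(n_a-1)2^a\bigg|\le10\eta^2T^3.
$$
The first sum is a multiple of $1/\Lambda$.
The second is an integer of absolute value at most $T$.
It is nonzero, because the binary expansion is the only way to write $2^m-1$ as a sum of $m$ powers of two.
Whether or not the first sum vanishes, we get $\err(S)\ge\eta/2>T^2\mu$.

Suppose now that $S$ has exactly one item $(a,z_a)$ for each $a$.
Then
$$
h_i(S)-b_i=-\eta^2\sum_a\frac{z_a}{(i+\bar y_a)(i+y_{(a,z_a)})}.
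$$
Replacing a denominator by $(i+a)^2$ changes its reciprocal by at most $4\eta T$.
So $h_i(S)-b_i$ is within $\mu$ of $-\eta^2\sum_az_a/(i+a)^2$.
If $z$ solves \eqref{eq system}, then $\err(S)\le\mu$.
If not, one of these sums is a nonzero multiple of $\Lambda^{-2}$, and $\err(S)\ge\eta^2/T-\mu>T^2\mu$.
\end{cpf}

Proposition~\ref{prop css} now gives, in time $2^{O(\ell)}$, an instance of \ref{spca} with $r=1$, $d=3\ell+1$, and $\size/\eps=2^{O(\ell)}$.
By Claims~\ref{cl system} and~\ref{cl gap}, $\Phi$ is satisfiable if and only if the items in an $\eps$-optimal support form a selection of error at most $T^2\mu$.
An algorithm with the running time in Theorem~\ref{th eth} would therefore decide satisfiability in time $2^{o(\ell^2)}=2^{o(N)}$, contradicting ETH.
\qed

\section{Proof of Theorem~\ref{th exact}}
\label{sec exact}

Let $d=1$.
We use the auxiliary vector of \cite{AstPapKar14}, with one more variable for the eigenvalue.
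Let $\bar\delta:=\max_j\delta_j$, and let $S_0$ be a support that contains a feature attaining this maximum.
Then $F(S_0)\ge\bar\delta$.
Suppose that $S_0$ is not optimal, and pick $\lambda<\OPT$ larger than the value of every support that is not optimal.
In particular $\lambda>\bar\delta$.
By Lemma~\ref{lem}(b), a support $S$ is optimal if and only if
$$
\sum_{j\in S}\frac{(R_jy)^2}{\lambda-\delta_j}>\norm y^2\qquad\text{for some }y\in\R^r.
$$
Fix such a vector $y$ for one optimal support.
The $s$ features with the largest values of $(R_jy)^2/(\lambda-\delta_j)$, with ties broken by index, satisfy the same inequality and so form an optimal support.
This support is determined by the signs at $(y,\lambda)$ of the polynomials
$$
(R_jy)^2(\lambda-\delta_{j'})-(R_{j'}y)^2(\lambda-\delta_j),\qquad j,j'\in[n].
$$
These are at most $n^2$ polynomials of degree at most three in $r+1$ variables.
The sign patterns that they take on $\{\lambda>\bar\delta\}$ can be listed in time $n^{O(r)}\size^{O(1)}$ \cite[Chapter 13]{BasPolRoy06}.
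Together with $S_0$, we obtain $n^{O(r)}$ candidate supports, one of which is optimal.
Their values are roots of characteristic polynomials of rational matrices, so they can be compared exactly in polynomial time \cite[Chapter 10]{BasPolRoy06}.

Now let $d=2$.
Given positive integers $a_1,\dots,a_n,\beta$ and $m\le n$, it is NP-hard to decide whether $m$ of the numbers $a_j$ have sum $\beta$ \cite{GarJoh79}.
Let $A:=\max\{\beta,a_1,\dots,a_n\}$, and consider Cauchy subset sum with $k:=1$, $y_j:=A/a_j-1$, and $b_1:=\beta/A$.
Then $\err(S)=|\sum_{j\in S}a_j-\beta|/A$.
We apply Proposition~\ref{prop css} with $T:=n+A+4$ and $\mu:=1/(2AT^2)$, which gives an instance of \ref{spca} with $r=1$ and $d=2$.
If some $m$ numbers have sum $\beta$, then the items in any optimal support form a selection of error at most $1/(2A)$, and hence of error zero.
An optimal support thus decides the given instance.
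\qed

\begin{thebibliography}{99}

\bibitem{AstPapKar14}
Asteris, M., Papailiopoulos, D., Karystinos, G.: The sparse principal component of a constant-rank matrix.
IEEE Transactions on Information Theory \textbf{60}, 2281--2290 (2014)

\bibitem{BasPolRoy06}
Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn.
Springer (2006)

\bibitem{BraGos17}
Bravyi, S., Gosset, D.: Complexity of quantum impurity problems.
Communications in Mathematical Physics \textbf{356}, 451--500 (2017)

\bibitem{ChaPapRub16}
Chan, S., Papailiopoulos, D., Rubinstein, A.: On the worst-case approximability of sparse PCA.
arXiv:1507.05950 (2015)

\bibitem{Cou40}
Coulson, C.A.: On the calculation of the energy in unsaturated hydrocarbon molecules.
Proceedings of the Cambridge Philosophical Society \textbf{36}, 201--203 (1940)

\bibitem{Del23}
Del Pia, A.: Sparse PCA on fixed-rank matrices.
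Mathematical Programming \textbf{198}, 139--157 (2023). arXiv:2201.02487

\bibitem{DelZho26}
Del Pia, A., Zhou, D.: Sparse PCA with overlapping supports: NP-hardness and an FPTAS.
arXiv:2611.15810 (2026)

\bibitem{DeyMolWan}
Dey, S.S., Molinaro, M., Wang, G.: Solving sparse principal component analysis with global support.
arXiv:2010.11152 (2020)

\bibitem{GanGhaGri16}
Gandikota, V., Ghazi, B., Grigorescu, E.: NP-hardness of Reed--Solomon decoding, and the Prouhet--Tarry--Escott problem.
In: Proceedings of FOCS (2016)

\bibitem{GarJoh79}
Garey, M.R., Johnson, D.S.: Computers and Intractability.
Freeman (1979)

\bibitem{Gol73}
Golub, G.H.: Some modified matrix eigenvalue problems.
SIAM Review \textbf{15}, 318--334 (1973)

\bibitem{GreRok87}
Greengard, L., Rokhlin, V.: A fast algorithm for particle simulations.
Journal of Computational Physics \textbf{73}, 325--348 (1987)

\bibitem{IbaKim75}
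Ibarra, O.H., Kim, C.E.: Fast approximation algorithms for the knapsack and sum of subset problems.
Journal of the ACM \textbf{22}, 463--468 (1975)

\bibitem{ImpPatZan01}
Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity?
Journal of Computer and System Sciences \textbf{63}, 512--530 (2001)

\bibitem{JiaEtAl26}
Jiang, J., Ju, N., Parekh, O., Rayudu, C., Zhao, A.: Polynomial-time classical and quantum simulation of quantum impurity models.
arXiv:2610.02167 (2026)

\bibitem{Mag17}
Magdon-Ismail, M.: NP-hardness and inapproximability of sparse PCA.
Information Processing Letters \textbf{126}, 35--38 (2017)

\bibitem{Nat96}
Nathanson, M.B.: Additive Number Theory: The Classical Bases.
Springer (1996)

\bibitem{TaoVu06}
Tao, T., Vu, V.: Additive Combinatorics.
Cambridge University Press (2006)

\bibitem{Tov84}
Tovey, C.A.: A simplified NP-complete satisfiability problem.
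Discrete Applied Mathematics \textbf{8}, 85--89 (1984)

\end{thebibliography}

\end{document}
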